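# The Price of Learning an Uninformed Feedback Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2024) reduce contextual bandits with uninformed feedback graphs to two online regression problems, one for the losses and one for the graphs. If the two oracles have regret $R_F$ and $R_G$, their guarantee is $\tilde O(\sqrt{\alpha TR_F}+\sqrt{\alpha TR_G})$, where $\alpha$ bounds the independence number. The dependence on $R_G$ is the same whether the learner sees one row of the graph after acting or all of it. We ask what the other rows are worth, and determine the answer up to logarithmic factors. With fully revealed graphs, the second term can be replaced by the cube root $(\alpha TR_FR_G)^{1/3}$. With $m\ge1$ extra rows per round, the only further cost is $\alpha R_G/m$. With no extra row, the square root is necessary. The algorithm solves a few linear programs per round. The lower bounds hold for all black-box reductions, even those that make exponentially many oracle calls on invented data. We also show that learning the graphs with squared loss instead of log loss amounts to multiplying $R_G$ by $\alpha$.

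## 1 Introduction

In a contextual bandit with feedback graphs, playing one of $K$ actions reveals the losses of its out-neighbors. If the graph is shown before each decision, one regression oracle suffices for regret $\tilde O(\sqrt{\alpha TR_F})$ over $T$ rounds (Zhang et al., 2023). If it is not, Zhang et al. (2024) predict it with a second oracle and explore as though the prediction were correct. Their Theorem 3.1 treats *partially revealed* graphs, where only the played action's row of the adjacency matrix is seen. Their Theorem 3.2 treats *fully revealed* graphs. Both bounds scale with $\sqrt{\max\{R_F,R_G\}}$.

The two oracles have different jobs, however. Losses must be estimated well enough to separate nearly tied actions. The graph is needed only to ensure that each plausible action is observed somehow, and there are usually many ways to observe it. This raises a question: *must an error about the graph cost as much as an error about the losses, and how does the cost depend on how much of the graph is revealed?*

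**Contributions.** We let the learner inspect $m$ extra rows of the graph per round, without seeing any extra losses. The table gives the term that is added to the informed rate $\sqrt{\alpha TR_F}$. Logarithms are omitted, and the total is capped by the bandit rate $\min\{T,\sqrt{KTR_F}\}$.

| Graph feedback | Zhang et al. (2024) | Optimal price (this work) |
|---|---|---|
| Partially revealed, $m=0$ | $\sqrt{\alpha TR_G}$ | $\sqrt{\alpha TR_G}$ |
| $m\ge1$ extra rows | not studied | $\alpha R_G/m+(\alpha TR_FR_G)^{1/3}$ |
| Fully revealed, $m=K$ | $\sqrt{\alpha TR_G}$ | $(\alpha TR_FR_G)^{1/3}$ |

For example, let $\alpha$ and $R_F$ be polylogarithmic and let $K$ be large. If the graph oracle has the slow rate $R_G=\sqrt T$, the earlier bound is $T^{3/4}$, and a single extra row brings it down to $\sqrt T$. With fully revealed graphs, even an oracle with *linear* regret $R_G=T$ gives regret $T^{2/3}$.

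The algorithm explores a redundant dominating set. Each plausible action is either explored directly or predicted to be seen by about $s$ explored actions. This multiplies the exploration cost by at most $O(s)$, while the graph oracle must now be wrong about $\Omega(s)$ edges to hide one action. Optimizing $s$ gives the cube root.

Zhang et al. (2024) also argue, from the form of their analysis, that the graph should be learned with log loss. We quantify this with matching bounds: for squared loss, the table holds with $R_G$ equal to $\alpha$ times the oracle's regret. At equal oracle regret, squared loss therefore inflates the graph term by $\sqrt\alpha$ for partially revealed graphs. For fully revealed graphs, the factor is $\alpha^{1/3}$ and affects only the cube-root term.

**Related works.** Feedback graphs were introduced by Mannor and Shamir (2011) and classified by Alon et al. (2015). Hidden, uncertain and unknown stochastic graphs were studied without contexts by Cohen et al. (2016), Ghari and Shen (2021) and Esposito et al. (2022). Balagopalan et al. (2026) reduce contextual partial monitoring to regression, but with a known feedback structure. To our knowledge, the bounds of Zhang et al. (2024) remain the best for reductions that learn the graph.

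Our exploration rule is a dyadic form of inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). It uses a fractional version of the multiple domination of Fink and Jacobson (1985). Bounding exploration by a minimax argument and a Turán-type inequality follows Zhang et al. (2023).

Hazan and Koren (2016) prove lower bounds for online learning with optimization oracles. Rajaraman et al. (2023) and Foster et al. (2024) study learners that see the data only through an estimator. In our lower bound, the learner sees all the data and also decides what to feed the oracles.

## 2 Preliminary

We identify a directed graph on $[K]$ with its adjacency matrix. Matrix inequalities and operations are entrywise, and $\|\cdot\|_1$ is the sum of absolute entries. Let $T\ge2$ and $\Lambda=\lceil\log_2T\rceil$.

In round $t$, the environment chooses a context $x_t\in\mathcal X$, a loss vector $\ell_t\in[0,1]^K$ and a graph $G_t$. These choices may be random and may depend on earlier rounds. Each $G_t$ is *strongly observable*: every node has a self-loop or receives an edge from all other nodes.

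The learner sees $x_t$ and chooses an action $i_t$ and a set $I_t\subseteq[K]$ with $|I_t|\le m$. It observes $\ell_{t,j}$ whenever $G_{t,i_t,j}=1$. It also observes the rows of $G_t$ indexed by $\{i_t\}\cup I_t$.

**Realizability and oracle assumptions.** Let $\mathcal F$ and $\mathcal G$ be classes of maps from contexts to $[0,1]^K$ and $[0,1]^{K\times K}$, respectively. Write $\mathbb E_t$ for expectation given the past and $x_t$.

**Assumption 2.1.** Some $f^\star\in\mathcal F$ and $g^\star\in\mathcal G$ satisfy $\mathbb E_t[\ell_t\mid G_t]=f^\star(x_t)$ and $\mathbb E_t[G_t]=g^\star(x_t)$ for all $t$.

Conditioning on $G_t$ makes the observed losses unbiased. Zhang et al. (2024) use this property implicitly in the proof of their Theorem 4.1. The regret is
$$\mathrm{Reg}_{\mathsf{CB}}=\mathbb E\sum_{t=1}^T\Big(f^\star(x_t,i_t)-\min_if^\star(x_t,i)\Big).$$

An oracle maps a *history*, meaning a sequence of batches, to a predictor. A loss batch consists of a context and labels in $[0,1]$ for distinct actions. A graph batch consists of a context and labels in $\{0,1\}$ for distinct entries lying in at most $m+1$ rows. The loss of a predictor on a batch is the sum over the labeled entries.

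**Assumption 2.2.** The following hold on every history of at most $T$ batches.

- The loss oracle predicts in $\mathrm{conv}(\mathcal F)$ and has squared-loss regret at most $R_F$ against $\mathcal F$, where $R_F\ge1$.
- The graph oracle has either log-loss regret at most $\mathrm{Reg}_{\mathsf{Log}}$ or squared-loss regret at most $\mathrm{Reg}_{\mathsf{GSq}}$ against $\mathcal G$. Each of its predictors is entrywise at least some member of $\mathrm{conv}(\mathcal G)$.

The last condition is weaker than the usual membership in $\mathrm{conv}(\mathcal G)$. Our lower bound uses this freedom only for squared loss. The achievable graph-oracle regret can depend on $m$, since $m$ controls the batch size.

**Independence number.** Following Zhang et al. (2024), for a matrix $M$ let $\alpha(M)$ be the infimum of the expected independence number over random strongly observable graphs with mean $M$. Put $\alpha_t=\alpha(g^\star(x_t))$. Let $\alpha$ be a known upper bound on $\alpha(g(x))$ for all $g\in\mathcal G$ and $x\in\mathcal X$. Mixing graph distributions shows that the same bound holds on $\mathrm{conv}(\mathcal G)$. We write
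$$R_G=\mathrm{Reg}_{\mathsf{Log}}\ \text{ for log loss},\qquad R_G=\alpha\,\mathrm{Reg}_{\mathsf{GSq}}\ \text{ for squared loss}.$$

## 3 Algorithms and Regret Guarantees

Let $f_t,g_t$ be the oracles' predictors in round $t$. Set $\hat g=g_t(x_t)$ for log loss and $\hat g=(g_t(x_t)-\frac1{8\alpha})_+$ for squared loss. For $V\subseteq[K]$ and a redundancy parameter $s\ge1$, consider the linear program
$$\min_{y\in[0,1]^V}\|y\|_1\quad\text{subject to}\quad y_j+\frac1s\sum_{i\in V\setminus\{j\}}y_i\hat g_{ij}\ge\frac12\quad\text{for all }j\in V.\tag{1}$$
The all-ones vector is feasible. The cap $y_i\le1$ prevents any single predicted edge from contributing more than $1/s$ to a constraint.

> **Algorithm 1: SquareCB.RD (redundant domination)**
>
> Input: $\gamma>0$ and $s\ge1$. Set $\kappa=1$ if $m=K$, and $\kappa=\min\{1,\frac{m}{48s\alpha(\Lambda+1)}\}$ otherwise.
>
> For $t=1,\dots,T$:
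>
> 1. Receive $x_t$ and compute $f=f_t(x_t)$ and $\hat g$. Choose $b\in\arg\min_jf_j$ and put $\Delta_j=f_j-f_b$.
> 2. For $k=0,\dots,\Lambda$, solve (1) on $V_k=\{j\ne b:\Delta_j\le2^{-k}\}$. Call the solution $y^k$ and extend it by zero.
> 3. Let $\bar k\in\{-1,\dots,\Lambda\}$ be largest with $\sum_{0\le k\le\bar k}2^k\|y^k\|_1\le\gamma/2$. Set $p_j=\sum_{0\le k\le\bar k}2^ky^k_j/\gamma$ for $j\neq b$, and put the remaining mass on $b$.
> 4. Play $i_t\sim p$. If $m=K$, inspect all rows. Otherwise draw $I_t$ with $\Pr(i\in I_t)=\kappa\max_ky_i^k$.
> 5. Feed the observed losses and rows to the two oracles.

By (4) below, the probabilities in Step 4 sum to at most $m$. Systematic sampling therefore realizes them with $|I_t|\le m$.

**Theorem 3.1 (Fully revealed graphs).** Suppose Assumptions 2.1 and 2.2 hold, $m=K$, and $A\ge\mathbb E\sum_t\alpha_t$. With
$$s=\max\Big\{1,\Big(\frac{R_G^2}{A\Lambda R_F}\Big)^{1/3}\Big\},\qquad\gamma=\sqrt{\frac{sA\Lambda}{R_F}},$$
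Algorithm 1 satisfies
$$\mathrm{Reg}_{\mathsf{CB}}=O\Big(\sqrt{A\Lambda R_F}+(A\Lambda R_FR_G)^{1/3}\Big).$$

Theorem 3.2 of Zhang et al. (2024) gives $\tilde O(\sqrt{A\max\{R_F,R_G\}})$. Whenever that bound is below $T$, ours is at least as good.

For general $m$, define $\Psi_0=\sqrt{\alpha TR_G}$ and $\Psi_m=\alpha R_G/m+(\alpha TR_FR_G)^{1/3}$ for $m\ge1$. Put
$$\mathsf{Opt}_m=\min\Big\{T,\ \sqrt{KTR_F},\ \sqrt{\alpha TR_F}+\Psi_m\Big\}.$$
At $m=K$, the term $\alpha R_G/K$ can be dropped at the cost of a constant factor, because $\min\{\alpha R_G/K,\sqrt{KTR_F}\}\le(\alpha TR_FR_G)^{1/3}$.

**Theorem 3.2 (Any number of rows).** Under Assumptions 2.1 and 2.2, for every $m\in\{0,\dots,K\}$, Algorithm 1 with suitable $s$ and $\gamma$ satisfies $\mathrm{Reg}_{\mathsf{CB}}=O(\Lambda\,\mathsf{Opt}_m)$.

To state the converse, call a learner a *$Q$-query reduction* if it accesses $\mathcal F$ and $\mathcal G$ only through the oracles and feeds them at most $Q$ batches in total. It may clone the oracles, feed them repeated or invented data, read entire predictors, and use unlimited computation. Algorithm 1 has $Q=2T$.

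**Theorem 3.3 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $5\le\alpha\le K$ be integers, let $m\in\{0,\dots,K\}$, and put $\lambda=\log(KT)$. Suppose $Q\ge2$ and $\log Q\le cR_F/\lambda$. For squared loss, suppose also that $\log Q\le c\,\mathrm{Reg}_{\mathsf{GSq}}/((m+1)\lambda)$. Then for every $Q$-query reduction there are classes, oracles and an environment with these parameters, satisfying Assumptions 2.1 and 2.2, for which
$$\mathrm{Reg}_{\mathsf{CB}}\ge c\,\mathsf{Opt}_m/\lambda-1.$$

The constructed oracles keep their guarantees on histories of any length. The theorem concerns reductions, and makes no claim about learners that can enumerate $\mathcal F$.

## 4 Analysis

### 4.1 Analysis of the Upper Bounds

Fix a round and write $g=g_t(x_t)$ and $M=g^\star(x_t)$. Define an error matrix by $e=(g-M)^2/(g+M)$ for log loss, with $0/0=0$, and by $e=2\alpha(g-M)^2$ for squared loss. In both cases,
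$$\hat g\le3M+e,\qquad M\le3\hat g+\frac1{4\alpha}+e.\tag{2}$$
For log loss this follows from $2|g-M|\le g+M+e$, as in Lemma 4.3 of Zhang et al. (2024). For squared loss it follows from $|g-M|\le\frac1{8\alpha}+e$.

Let $v=f^\star(x_t)$ and $d=v-f$. Let $W_j=\sum_ip_iM_{ij}$ be the probability of observing loss $j$, and let $\pi_i$ be the probability of observing row $i$. Put
$$\mathcal E_t=\sum_jW_jd_j^2,\qquad D_t=\sum_{i,j}\pi_ie_{ij}.$$
Under Assumption 2.1, expected excess squared loss equals squared estimation error. Expected excess log loss on an entry is a Bernoulli relative entropy, which is at least $e_{ij}/2$ (Foster and Krishnamurthy, 2021, Proposition 5). Hence
$$\mathbb E\sum_t\mathcal E_t\le R_F,\qquad\mathbb E\sum_tD_t\le2R_G.\tag{3}$$

The first lemma bounds the cost of redundancy.

**Lemma 4.1.** Suppose $\alpha(M')\le a$ and $M'\le3\hat g+\frac1{4a}+e'$ for a nonnegative matrix $e'$. Then for every $V$, the value of (1) is at most $L=48sa+\|e'\|_1/s$.

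*Proof.* Assume $V\neq\emptyset$. By the minimax theorem, it suffices to find, for each distribution $q$ on $V$, a vector $y\in[0,1]^V$ with $\|y\|_1\le L$ that satisfies the $q$-average of the constraints. Take $y_i=\min\{1,Lq_i\}$, and let $U=\{i\in V:q_i<1/L\}$. If $q(U)\le1/2$, then $\sum_jq_jy_j\ge1/2$ and we are done.

Suppose $q(U)>1/2$. For a matrix $N$, write
$$\langle N\rangle=\sum_{i\in U}q_i^2+\sum_{i,j\in U,\ i\ne j}q_iq_jN_{ij}.$$
The theorem of Motzkin and Straus (1965) states that $z^\top(I+H)z\ge\|z\|_1^2/\alpha(H)$ for every $z\ge0$ and every simple undirected graph $H$ with independence number $\alpha(H)$. Applied to the undirected graph underlying a directed graph $G$, it gives $\langle G\rangle\ge q(U)^2/(2\alpha(G))$. Linearity and Jensen's inequality then give $\langle M'\rangle\ge q(U)^2/(2a)$. Therefore
$$3\langle\hat g\rangle\ge\frac{q(U)^2}{2a}-\frac{q(U)^2}{4a}-\frac{\|e'\|_1}{L^2}\ge\frac1{32a},$$
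where we used $L^2\ge192a\|e'\|_1$. Since $s\ge1$, the $q$-average of the left sides in (1) is at least $\frac Ls\langle\hat g\rangle\ge\frac12$. ∎

Apply the lemma first to the member of $\mathrm{conv}(\mathcal G)$ below $g_t$, with $e'=0$. Then apply it to $M$, using (2) and $\alpha_t\le\alpha$. For every $k$ we obtain
$$\|y^k\|_1\le L_t:=\min\{K,\ 48s\alpha,\ 48s\alpha_t+\|e\|_1/s\}.\tag{4}$$

The second lemma shows that redundancy divides the cost of graph errors by $s$. Let $\bar\kappa=\max\{\kappa,1/\gamma\}$.

**Lemma 4.2.** In every round,
$$\sum_ip_iv_i-\min_iv_i\le\frac{(\Lambda+10)L_t}\gamma+\frac1T+65\gamma\mathcal E_t+\frac{4D_t}{\bar\kappa s}.$$

*Proof.* Steps 3 and 4 give $\pi_i\ge\bar\kappa y_i^k$ for all $i$ and all $k\le\bar k$. If $\sum_iy_i^ke_{ij}>s/4$ for some $j$ and some $k\le\bar k$, then $4D_t/(\bar\kappa s)\ge1$ and the claim holds. Assume from now on that there is no such pair.

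Strong observability gives $W_j\ge\min\{p_j,1-p_j\}$. Since $p_b\ge1/2$, we have $W_j\ge p_j$ for $j\ne b$, and $W_b\ge1-p_b$. For $k\le\bar k$ and $j\in V_k$, (1) and (2) give
$$\frac12\le y_j^k+3\sum_{i\ne j}y_i^kM_{ij}+\frac14.$$
Multiplying by $2^k/\gamma$ shows that $2^k/(4\gamma)\le p_j+3W_j\le4W_j$. The constraint for $j$ also forces $\|y^k\|_1\ge1/2$, so $W_b\ge2^k/(2\gamma)$. Thus
$$\min\{W_j,W_b\}\ge\frac{2^k}{16\gamma}\qquad\text{for }k\le\bar k,\ j\in V_k.\tag{5}$$

We split the regret at the greedy action $b$. Using $|z|\le\gamma z^2+1/(4\gamma)$,
$$\sum_ip_iv_i-v_b=\sum_{i\ne b}p_i(\Delta_i+d_i-d_b)\le\frac{(\Lambda+1)L_t}\gamma+\gamma\mathcal E_t+\frac1{4\gamma}.$$

It remains to bound $\delta=v_b-v_{i^\star}$, where $i^\star$ minimizes $v$. If $\bar k<\Lambda$, maximality gives $\gamma/2<2^{\bar k+2}L_t$. So in all cases $2^{-\bar k}\le8L_t/\gamma+1/T$, which handles $\delta\le2^{-\bar k}$.

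If $\delta>2^{-\bar k}$, then $i^\star\ne b$ and $\bar k\ge0$. Let $k\le\bar k$ be largest with $i^\star\in V_k$, and put $u=\delta+\Delta_{i^\star}=d_b-d_{i^\star}$. We have $u>2^{-k-1}$, through $\Delta_{i^\star}$ if $k<\bar k$ and through $\delta$ if $k=\bar k$. By (5),
$$u^2\le2(d_b^2+d_{i^\star}^2)\le32\gamma2^{-k}\mathcal E_t\le64\gamma u\,\mathcal E_t.$$
Hence $\delta\le u\le64\gamma\mathcal E_t$. Adding the bounds and using $L_t\ge1$ proves the lemma. ∎

Summing over rounds and using (3), we get
$$\mathrm{Reg}_{\mathsf{CB}}=O\Big(\frac\Lambda\gamma\,\mathbb E\sum_tL_t+\gamma R_F+\frac{R_G}{\bar\kappa s}+1\Big).\tag{6}$$

*Proof of Theorem 3.1.* All rows are observed, so $D_t=\|e\|_1$. By (3) and (4), $\mathbb E\sum_tL_t\le48sA+2R_G/s$. If $\gamma\ge\Lambda$, then (6) gives
$$\mathrm{Reg}_{\mathsf{CB}}=O(sA\Lambda/\gamma+\gamma R_F+R_G/s).$$
If $\gamma<\Lambda$, the same bound is trivial because $A\ge T$. Substituting $\gamma$ and $s$ completes the proof. ∎

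*Proof of Theorem 3.2.* The bound $T$ is trivial. For the bound $\sqrt{KTR_F}$, use $L_t\le K$ in (6), with $\gamma=\sqrt{KT\Lambda/R_F}$ and $s=\max\{1,\gamma R_G\}$. For the third bound, use $L_t\le48s\alpha$ and distinguish two cases.

- If $m=0$, then $\bar\kappa=1/\gamma$. Take $s=1$ and $\gamma=\sqrt{\alpha T\Lambda/(R_F+R_G)}$.
- If $m\ge1$, then $1/(\bar\kappa s)\le1/s+48\alpha(\Lambda+1)/m$. Take the parameters of Theorem 3.1 with $A=\alpha T$.

Finally, choose the tuning with the smallest bound. ∎

The case $m\ge1$ uses only the inspected rows. For $m=1$, the price $\Psi_1$ is therefore attained with the same one-row oracle as in the partially revealed setting.

### 4.2 Analysis of the Lower Bound

We plant a good, unobserved action in a small fraction of the rounds. The oracles disclose its location only when fed data on which the truth beats every sparse approximation to it. Fabricating such data requires guessing many hidden bits.

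**The instance.** Fix a positive multiple $n\le K-1$ of four and an integer $1\le B\le T/64$. Let $\theta=8B/T$ and $\rho=1/(\alpha-3)$. Set $\rho'=1-(1-\rho)^3$ for log loss and $\rho'=2\rho$ for squared loss, so that $\rho\le\rho'\le3\rho$.

The contexts are $x_t=t$, and losses are deterministic. There are $n$ *candidate* actions, divided into blocks of four, and each block is divided into two pairs. The other actions are *safe*.

In the baseline, safe actions have loss $1/4$ and form a clique, while candidates have loss $1/2$. All self-loops are present. Each candidate is independently *visible* with probability $\rho$, in which case every candidate has an edge to it. There are no other edges.

Each context $x$ is independently *special* with probability $\theta$. A special context receives a uniform block and two uniform bits, all independent. They modify the baseline as follows.

- The bit $\tau_x$ selects one pair of the block to be *hidden*. Its two actions are never visible. The other pair has visibility probability $\rho'$.
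- The bit $\sigma_x$ assigns the losses $(0,1)$ or $(1,0)$ to the hidden pair.

This defines $f^\star$ and $g^\star$.

Every mean graph $M$ of this form has $\alpha(M)\le\alpha$. To see this, color the candidates independently and uniformly with $1/\rho$ colors, and join equal colors. Delete non-loop edges into the hidden pair, and add random edges into the other pair to reach probability $\rho'$. Together with the safe clique, this graph has mean $M$. Its independence number is at most $1/\rho+2+1=\alpha$.

**The oracles.** Fix positive even integers $k_F\le k_G$. Let $(h^\star,k)$ stand for either $(f^\star,k_F)$ or $(g^\star,k_G)$. Let $\mathcal H_0$ contain all functions of the corresponding form with at most $k$ special contexts. The class $\mathcal F$, respectively $\mathcal G$, is $\mathcal H=\mathcal H_0\cup\{h^\star\}$.

For a set $J$ of contexts, let $h^\star_J$ equal $h^\star$ on $J$ and the baseline elsewhere. Entries that no special context can modify are predicted exactly and omitted from all losses. Call a history *critical* if $h^\star$ has strictly smaller total loss on it than every $h_J^\star$ with $|J|\le k$. Put $r=\min\{m+1,n\}$. The next two lemmas are proved in Appendix A.

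**Lemma 4.3.** There are oracles satisfying Assumption 2.2, on histories of any length, with $R_F\le128k_F\lambda$ and $R_G\le1280rk_G\lambda$. On histories with no critical prefix, they agree with *public* oracles that depend only on $\mathcal H_0$.

**Lemma 4.4.** Fix a history, the special contexts and their blocks.

1. Fix all bits $\tau_x$ and at most $k_F/2$ bits $\sigma_x$. Over the remaining uniform bits, a loss history is critical with probability at most $e^{-k_F/9}$.
2. Fix at most $k_G/2$ bits $\tau_x$. Over the remaining uniform bits, a graph history is critical with probability at most $e^{-2\beta k_G/9}$. Here $\beta=1$ for log loss and $\beta=\rho$ for squared loss.

**Lemma 4.5.** Let $\omega=B/T$ if $m=0$, and $\omega=1$ otherwise. Suppose
$$B^2\le2^{-12}nTk_F,\qquad\rho B\omega\le2^{-12}k_G,\qquad Q\big(e^{-k_F/9}+e^{-2\beta k_G/9}\big)\le\tfrac14.$$
Then every $Q$-query reduction has regret at least $B/16$ on some instance above.

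*Proof.* Run the reduction on the random instance, but with the public oracles. In this run, its action in round $t$ is independent of all the random choices attached to context $t$.

Call a round *costly* if it is special or a candidate is played. Stop after $B$ costly rounds, or at time $T$. A costly round has regret at least $1/4$, unless the action with loss zero is played. Call that event a *hit*.

Let $X_F$ be the set of special rounds, up to stopping, in which the learner plays in the selected block. Generate the two visibility coins of the non-hidden pair independently of $\tau_x$. Let $X_G$ consist of $X_F$ and the special rounds, up to stopping, in which one of these coins succeeds and either $m\ge1$ or a candidate is played.

Up to stopping there are at most $B$ candidate plays and at most $B$ special rounds. Therefore
$$\mathbb E[\text{hits}]\le\frac{\theta B}n\le\frac B{32},\qquad\mathbb E|X_F|\le\frac{4\theta B}n\le\frac{k_F}{32},\qquad\mathbb E|X_G|\le\frac{4\theta B}n+48\rho B\omega\le\frac{k_G}{32}.$$
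By a Chernoff bound, there are fewer than $B$ special contexts with probability at most $e^{-3}<1/16$. By Markov's inequality and a union bound, the following hold together with probability at least $3/4$:

- there are $B$ costly rounds and at most $B/2$ hits;
- $|X_F|\le k_F/2$ and $|X_G|\le k_G/2$.

Flipping any bits $\sigma_x$ outside $X_F$ changes neither the stopped run nor $X_F$. These bits therefore remain independent and uniform given the run, $X_F$, and all other randomness. The same holds for the bits $\tau_x$ outside $X_G$. Indeed, in such a round up to stopping, either no candidate row is seen, or all four columns of the block contain only their self-loops.

The run creates at most $Q$ nonempty histories, counting all prefixes. By Lemma 4.4, the probability that the bounds on $|X_F|$ and $|X_G|$ hold and some history is critical is at most $1/4$. If none is critical, the run with the true oracles is identical up to stopping.

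The true run thus has regret at least $B/8$ with probability at least $1/2$. Per-round regret is nonnegative, so averaging over the instance finishes the proof. ∎

*Proof of Theorem 3.3.* Let $k_F$ be the largest even integer at most $R_F/(128\lambda)$. For small $c$, it is at least a large multiple of $\log Q$. Below, "we obtain $X$" means that some instance forces regret $\Omega(X/\lambda)-1$. Each application of Lemma 4.5 uses $B=\lfloor c'X/\lambda\rfloor$ for a small absolute constant $c'$. If $B=0$, there is nothing to prove.

First use the construction with $\rho=0$ and $n=4\lfloor(\alpha-1)/4\rfloor\ge\alpha/2$. The graph is then fixed, with independence number $n+1\le\alpha$. No graph history is critical, so the conditions involving $k_G$ are not needed. We obtain
$$\min\{T,\sqrt{\alpha TR_F}\}.\tag{7}$$

Now take $\rho=1/(\alpha-3)$ and any admissible $n$. Let $k_G$ be the largest even integer at most $R_G/(1280r\lambda)$. We claim that we obtain
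$$\min\{T,\sqrt{nTR_F},\Phi\},\qquad\text{where }\Phi=\begin{cases}\sqrt{\alpha TR_G},&m=0,\\ \alpha R_G/r,&m\ge1.\end{cases}\tag{8}$$
If $k_G\ge k_F$, this follows from Lemma 4.5. Its last condition holds by the assumptions on $Q$. For squared loss, we use here that $\rho k_G=\Omega(\mathrm{Reg}_{\mathsf{GSq}}/((m+1)\lambda))$. If $k_G<k_F$, then $R_G/r=O(R_F)$, and (8) is at most a constant times (7).

The largest admissible $n$ is at least $K/2$. With this choice, (8) gives $\min\{T,\sqrt{KTR_F},\Psi_0\}$ for $m=0$, and $\min\{T,\sqrt{KTR_F},\alpha R_G/m\}$ for $m\ge1$.

For the cube-root term, let $m\ge1$ and $n_0=(\alpha^2R_G^2/(TR_F))^{1/3}$, so that
$$\sqrt{n_0TR_F}=\alpha R_G/n_0=(\alpha TR_FR_G)^{1/3}.$$
If $n_0<4$, this term is covered by (7). Otherwise take the largest admissible $n\le n_0$. Then $n\ge\min\{n_0,K\}/2$ and $r\le n_0$, so (8) gives $\min\{T,\sqrt{KTR_F},(\alpha TR_FR_G)^{1/3}\}$.

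The largest of the quantities obtained is at least $\mathsf{Opt}_m/3$. ∎

**Remark 4.6 (Deterministic graphs).** For log loss and $m=K$, disjoint unions of cliques already force the cube root. Split the candidates into at most $\alpha-3$ cliques of size at most $\lceil\rho n\rceil$, and isolate the hidden pair in special contexts. This changes at most $4\rho n$ entries per context.

Take $\mathcal G=\mathcal H_0$ with $k_G=128B$. By Lemma A.1, its public oracle has regret $O(\rho nB\lambda)$. Discard instances with more than $k_G$ special contexts. This event has probability at most $1/16$ and replaces $|X_G|>k_G/2$ in the proof of Lemma 4.5. We again obtain (8), with $r=n$.

## A Omitted Details in Section 4.2

### A.1 Construction of the Oracles

We use the aggregating method of Vovk (1995). Given a distribution $\mu$ on the class, we need a predictor $h_\mu$ such that, for every entry $z$ and label $y$,
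$$\ell(h_\mu(z),y)\le-\frac1\eta\log\mathbb E_{h\sim\mu}e^{-\eta\ell(h(z),y)}.\tag{9}$$
By exp-concavity, the mean of $\mu$ works with $\eta=1/2$ for the loss oracle, and with $\eta=1$ for log loss.

For the squared-loss graph oracle, all relevant values lie in $[0,2\rho]$, and we can take $\eta=1/(4\rho)$. Write $X(v)=e^{-\eta v^2}$ and $Y(v)=e^{-\eta(1-v)^2}$. Define $h_\mu(z)$ by $X(h_\mu(z))=\mathbb E_\mu X(h(z))$. This gives (9) for $y=0$. The slope
$$\frac{dY}{dX}=-\frac{1-v}v\,e^{\eta(2v-1)}$$
increases with $v$ on $(0,2\rho)$, because $2\eta\le1/(v(1-v))$ there. As $X$ decreases with $v$, it follows that $Y$ is a concave function of $X$. Jensen's inequality gives (9) for $y=1$. Finally, $X$ is concave and decreasing on $[0,2\rho]$, so $h_\mu\ge\mathbb E_\mu h$, as Assumption 2.2 requires.

The next lemma extends (9) to batches at a cost governed by sparsity. It uses the duality between entropy subadditivity and product inequalities (see Carlen and Cordero-Erausquin, 2009).

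**Lemma A.1.** Suppose each function in a finite class differs from a baseline $h^0$ on at most $w\ge1$ entries of a batch. Let $\eta'=\eta/(7w)$, and let $\ell(h)$ denote the loss on the batch. Then (9) implies
$$\ell(h_\mu)\le-\frac1{\eta'}\log\mathbb E_\mu e^{-\eta'\ell(h)}.$$

*Proof.* For $\nu\ll\mu$, let $\nu_z,\mu_z$ be the laws of $h(z)$. We first show that
$$\sum_z\mathrm{KL}(\nu_z\|\mu_z)\le7w\,\mathrm{KL}(\nu\|\mu),\tag{10}$$
where $z$ ranges over the batch. Let $\phi(u)=u\log u-u+1\ge0$, and define
$$C_z=\{h:h(z)\ne h^0(z)\},\qquad S_z=\sum_{h\in C_z}\mu(h)\,\phi\Big(\frac{\nu(h)}{\mu(h)}\Big).$$
Each $h$ lies in at most $w$ of the sets $C_z$. Hence $\sum_zS_z\le w\,\mathrm{KL}(\nu\|\mu)$, and at most $2w$ entries have $\mu(C_z)\ge1/2$. By data processing, each of those entries contributes at most $\mathrm{KL}(\nu\|\mu)$ to the left side of (10).

For any other entry, let $a=\mu(C_z)$ and $b=\nu(C_z)$. Convexity gives $S_z\ge a\phi(b/a)\ge(a-b)^2/2$. Convexity and $\phi(u)\le(u-1)^2$ then give
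$$\mathrm{KL}(\nu_z\|\mu_z)\le S_z+(1-a)\,\phi\Big(\frac{1-b}{1-a}\Big)\le S_z+2(a-b)^2\le5S_z.$$
This proves (10).

If the right side of the lemma is infinite, there is nothing to prove. Otherwise take $\nu\propto\mu e^{-\eta'\ell}$, and let $y_z$ be the label of entry $z$. By (10), the right side of the lemma equals
$$\mathbb E_\nu\ell(h)+\frac{\mathrm{KL}(\nu\|\mu)}{\eta'}\ge\sum_z\Big(\mathbb E_\nu\ell(h(z),y_z)+\frac{\mathrm{KL}(\nu_z\|\mu_z)}\eta\Big).$$
By the Gibbs variational principle and (9), this is at least $\ell(h_\mu)$. ∎

*Proof of Lemma 4.3.* We can take $w=2$ for losses and $w=4r$ for graphs. Also $|\mathcal H_0|\le(1+nT)^k$, so $\log|\mathcal H|\le2k\lambda$. Let $\mathcal L_u(h)$ be the total loss of $h$ on the first $u$ batches.

After $u$ batches, the public oracle predicts $h_\mu$ with $\mu\propto e^{-\eta'\mathcal L_u}$ on $\mathcal H_0$. The true oracle does the same until its history first becomes critical. From then on, it uses these weights on all of $\mathcal H$.

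By Lemma A.1 and telescoping, the public oracle has regret at most $\log|\mathcal H_0|/\eta'$ against $\mathcal H_0$. If no prefix is critical, the same bound holds against $h^\star$.

Otherwise, let the first critical prefix have length $u$ and the whole history have length $N$. Telescoping in each phase bounds the oracle's total loss by
$$\min_{\mathcal H_0}\mathcal L_u+\Big(\min_{\mathcal H}\mathcal L_N-\min_{\mathcal H}\mathcal L_u\Big)+\frac{2\log|\mathcal H|}{\eta'}.$$
At time $u-1$, some $h_J^\star\in\mathcal H_0$ is at least as good as $h^\star$. On a single entry, the baseline's loss exceeds that of $h^\star$ by at most $1/4$ for the loss oracle, $\log3$ for log loss, and $2\rho$ for the squared-loss graph oracle. Each of these is at most $2/\eta$. Hence $\min_{\mathcal H_0}\mathcal L_u-\min_{\mathcal H}\mathcal L_u\le2w/\eta$.

The regret is therefore at most $(28k\lambda+2)w/\eta\le32wk\lambda/\eta$. In the three cases this equals $128k_F\lambda$, $128rk_G\lambda$ and $512\rho rk_G\lambda$. Since $\alpha\rho\le5/2$, the lemma follows. ∎

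### A.2 Critical Histories Are Hard to Guess

*Proof of Lemma 4.4.* For a special context $x$, let $Z_x$ be the baseline's loss minus the loss of $h^\star$, summed over the batches with context $x$. A history is not critical if $\sum_{x\notin J}Z_x\le0$ for some $J$ with $|J|\le k$.

Each $Z_x$ depends on one bit: $\sigma_x$ for losses and $\tau_x$ for graphs. Set $\beta=1/2$ for the loss oracle. We claim:

> If one value of the bit gives $Z_x=a>0$, then the other gives $Z_x\le-(1+\beta)a$.

For either squared-loss oracle, the bit reverses the signs of deviations of size $\beta$ from the baseline. Suppose $N$ labels fall on the affected entries. The two values of $Z_x$ are then $\pm\zeta-N\beta^2$, with $|\zeta|\le2N\beta$. Thus $a\le2N\beta$, and the other value is $-a-2N\beta^2\le-(1+\beta)a$.

For log loss, suppose hiding the pair $P$ gives $a>0$, and let $P'$ be the other pair. No label in the columns of $P$ can be $1$. If some label in the columns of $P'$ is $1$, hiding $P'$ gives $Z_x=-\infty$. Otherwise, let $N$ and $N'$ count the zero labels in the columns of $P$ and $P'$. Then $a=(N-2N')\log\frac1{1-\rho}$, and the other value is $(N'-2N)\log\frac1{1-\rho}\le-2a$. This proves the claim.

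Put the contexts whose bit is fixed into $J$. Ignore the contexts where $Z_x$ is never positive. Order the rest by their positive values $a_1\ge a_2\ge\cdots$. Then $Z_i\le a_i\xi_i$, where the $\xi_i$ are independent and uniform on $\{1,-(1+\beta)\}$.

Hoeffding's lemma gives $\mathbb Ee^{4\beta\xi_i/9}\le1$. By the maximal inequality for nonnegative supermartingales, all partial sums of the $\xi_i$ are at most $k/2$, except with probability $e^{-2\beta k/9}$.

On this event, add to $J$ the first $k/2$ indices with $\xi_i=1$, or all of them if there are fewer. Every partial sum of the remaining $\xi_i$ is now nonpositive. Since the $a_i$ are positive and nonincreasing, summation by parts gives $\sum_{i\notin J}a_i\xi_i\le0$. As $|J|\le k$, the history is not critical. ∎
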